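\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\ML}{\mathcal E}
\newcommand{\Z}{\mathcal Z_\alpha}
\newcommand{\W}{\mathcal W}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Critical Orders for Mild Fractional Backward Stochastic Evolution Equations with Two-Parameter Integrands in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which orders $\alpha\in(\frac12,1)$ the mild state equation of fractional backward stochastic control can be solved. Here $A$ generates a bounded $C_0$-semigroup on a Hilbert space, the kernel $t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)$ multiplies both the drift and the martingale integrand, and the integrand may depend on two times. We prove that the zeros of $E_{\alpha,\alpha}$ enter the left half-plane one conjugate pair at a time, at orders $\alpha_1<\alpha_2<\dots\to1$ with $\frac23<\alpha_1<\frac7{10}$. The linear equation with zero terminal value is uniquely solvable for all square-integrable drifts if and only if the resolvent of $A$ obeys an explicit bound along the rays through these zeros. This holds for all bounded semigroups exactly when $\alpha<\alpha_1$, and for all unitary groups exactly when $\alpha$ is none of the $\alpha_k$. In these two cases we also solve Lipschitz equations and find the exact class of terminal values. For every $\alpha\ge\alpha_1$ we construct planar linear-quadratic problems with no admissible control, and others whose optimal control has a random term absent from the formula of Asadzade and Mahmudov.
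\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 93E20, 60H20, 33E12, 47D06.

\section{Introduction}

Backward stochastic differential equations entered control theory as adjoint equations in the work of Bismut \cite{Bismut}, and their nonlinear theory is due to Pardoux and Peng \cite{PP}. Hu and Peng \cite{HuPeng} solved semilinear backward evolution equations in Hilbert spaces for every $C_0$-semigroup and every square-integrable terminal value. Mahmudov and McKibben \cite{MM} then studied such equations as controlled systems. The semigroup law is essential in this theory, because it allows the semigroup to be cancelled from the martingale term.

Memory was introduced through the backward stochastic Volterra equations of Lin \cite{Lin} and Yong \cite{Yong}, whose martingale integrands depend on two times. Wang and Zheng \cite{WZ} treated singular kernels in infinite dimensions. For the Caputo derivative of order $\alpha\in(\frac12,1)$, Mahmudov and Ahmadova \cite{MA} considered, with a matrix $A$, mild equations of the form
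\begin{equation}\label{state}
x_t=S_\alpha(b-t)\xi+\int_t^bK(s-t)\,\kappa(s,x_s,z(t,s),u_s)\,ds+\int_t^bK(s-t)\,z(t,s)\,dB_s ,
\end{equation}
to which we have added a control $u$. Here $S_\alpha(t)=E_\alpha(t^\alpha A)$, $P_\alpha(t)=E_{\alpha,\alpha}(t^\alpha A)$ and $K(t)=t^{\alpha-1}P_\alpha(t)$.

Recently, Asadzade and Mahmudov \cite{AM} stated a maximum principle and a linear-quadratic (LQ) control formula for \eqref{state} in Hilbert spaces, for all $\alpha\in(\frac12,1)$ and with $z(t,s)=z_s$. They take unique solvability for every control as given, and they quote from Li and Luo a lower bound for $\|P_\alpha(t)\|$. A one-parameter integrand is too restrictive: in the scalar case $A=0$, $\kappa=0$, $\xi=B_b$, it would have to satisfy $(s-t)^{\alpha-1}z_s=-\Gamma(\alpha)$ for all $t<s$. We therefore allow two parameters, as in \cite{MA}, and ask how far the framework of \cite{AM} then extends. Our existence results concern this enlarged class. Our nonexistence results apply to the one-parameter equation as well.

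The answer depends on a sequence of critical orders $\alpha_k\uparrow1$, the first of which lies between $2/3$ and $7/10$ (Theorem \ref{zeros}). For generators of bounded semigroups, we characterize well-posedness of the linear equation by a resolvent estimate (Theorem \ref{criterion}). Below $\alpha_1$ every such generator satisfies it. From $\alpha_1$ onwards even the transport operator on an interval fails it, although its spectrum is empty. Unbounded skew-adjoint generators fail it precisely at the orders $\alpha_k$. Thus the range of orders that works for all bounded semigroups is separated from the classical order $\alpha=1$. At every fractional order, moreover, the random part of the terminal value must carry one full power of $A$ (Theorem \ref{nonlinear}). For $\alpha\ge\alpha_1$, planar examples contradict the lower bound in \cite[Lemma 2.6]{AM}, the LQ result \cite[Theorem 4.1]{AM} even in the enlarged class, and Lemma 3.1 in the arXiv version of \cite{MA}.

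These phenomena come from the recovery of $z$, the variable on which the drift and the cost in \cite{AM} depend. If $Kz$ is taken as the unknown and the drift is Lipschitz in that unknown, the theory of \cite{WZ} applies and no critical order appears. The same is true if a matrix $A$ is moved into the drift and the kernel is scalar \cite[Example 1.1]{WZ}.

The zeros of Mittag-Leffler functions are surveyed by Popov and Sedletskii \cite{PS}. Sedletskii \cite{Sed} obtained the zero-free sector $|\arg\lambda|\ge\pi\alpha$ for $E_{\alpha,\beta}$ with $1\le\beta<1+\alpha$. Chorfi, Et-tahri, Maniar and Yamamoto \cite{CEMY} excluded imaginary zeros of $E_\alpha$ for $\alpha\le3/5$ and applied this to a deterministic backward problem. We know of no earlier exact count in the left half-plane for $E_{\alpha,\alpha}$. Our starting point, the splitting into a residue and an integral along the cut, is classical; see Gorenflo and Mainardi \cite{GM}, who use it for real zeros and credit Wiman.

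Section 2 fixes the setting. Section 3 finds the critical orders. Section 4 treats solvability, terminal values and spike variations. Section 5 solves a planar LQ problem beyond the first critical order.

\section{Preliminaries}

Throughout, $\frac12<\alpha<1$ and $b>0$. The spaces $H\ne\{0\}$ and $U$ are separable complex Hilbert spaces; examples in $\C$ are also real examples in $\mathbb R^2$. The operator $A$ generates a $C_0$-semigroup with $\|S(t)\|\le M$ for all $t\ge0$. The filtration $\{\F_t\}$ is the augmented filtration of a nonzero $Q$-Wiener process $B$ with independent real Brownian coordinates $\beta^j$. We identify $L_2^0$ with the square-summable families $z=(z^j)$ in $H$, so that $\int z\,dB=\sum_j\int z^jd\beta^j$. Operators act on each coordinate, and $L^2_\F$ denotes square-integrable progressive processes.

\begin{definition}
The Mittag-Leffler function is $E_{\alpha,\beta}(\lambda)=\sum_{n\ge0}\lambda^n/\Gamma(\alpha n+\beta)$. We write
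\[
E_\alpha=E_{\alpha,1},\qquad \ML=E_{\alpha,\alpha},\qquad \C_-=\{\Re\lambda\le0\},\qquad \Z=\{\mu\in\C_-:\ML(\mu)=0\}.
\]
\end{definition}

We use two standard consequences of Hankel's formula $E_{\alpha,\beta}(\lambda)=\frac1{2\pi i}\int e^ss^{\alpha-\beta}(s^\alpha-\lambda)^{-1}ds$ \cite{GM,Pod}. Both also hold at $\alpha=\frac12$. First, for $\pi\alpha/2<\vartheta<\pi/2$,
\begin{equation}\label{asym}
E_{\alpha,\beta}(\lambda)=-\sum_{n=1}^N\frac{\lambda^{-n}}{\Gamma(\beta-\alpha n)}+O(|\lambda|^{-N-1}),\qquad \lambda\to\infty,\quad|\arg\lambda|\ge\vartheta .
\end{equation}
This is locally uniform in the parameters, since the contour can be kept fixed. In particular, $\lambda^2\ML(\lambda)\to\alpha/\Gamma(1-\alpha)\ne0$. Second, with $c=-\cos\pi\alpha$ and $w=\lambda^{1/\alpha}$, for $\lambda\neq0$ and $|\arg\lambda|\ne\pi\alpha$,
\begin{equation}\label{cut}
\ML(\lambda)=\mathbf 1_{\{|\arg\lambda|<\pi\alpha\}}\frac{w^{1-\alpha}e^w}{\alpha}+\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-r}r^\alpha\,dr}{r^{2\alpha}+2c\lambda r^\alpha+\lambda^2}.
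\end{equation}

\begin{definition}[{\cite[Chapter XV]{HP}}]
Let $\W$ be the Banach algebra of functions $g(\lambda)=a+\int_0^\infty e^{\lambda r}m(r)\,dr$ on $\C_-$, with norm $|a|+\|m\|_{L^1}$. For $t>0$ put $g(tA)=a+\int_0^\infty S(tr)m(r)\,dr$. The map $g\mapsto g(tA)$ is a homomorphism of norm at most $M$, and it sends $(1-\lambda)^{-1}$ to $(1-tA)^{-1}$.
\end{definition}

The substitution $g(\lambda)\mapsto g(\sigma\lambda+\nu)$, with $\sigma>0$ and $\nu\in\C_-$, does not increase the norm.

\begin{lemma}\label{member}
Let $g$ be holomorphic near $\C_-$ and for large $\lambda$ in a sector $|\arg\lambda|>\vartheta$, where $\vartheta<\pi/2$. If $g(\lambda)=a+O(1/\lambda)$ in that sector, then $g\in\W$.
\end{lemma}
\begin{proof}
By Cauchy's estimate, both $g-a$ and $g'$ lie in the Hardy space $H^2$ of the half-plane. By the Paley--Wiener theorem, $g-a$ is the transform of a function $m$ with $(1+r)m\in L^2$. Hence $m\in L^1$.
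\end{proof}

This defines $S_\alpha$, $P_\alpha$ and $K$. They are the usual operators of \cite{Zhou}: in terms of the Wright function, $S_\alpha(t)$ and $P_\alpha(t)$ integrate $S(t^\alpha r)$ against $W_\alpha(r)$ and $\alpha rW_\alpha(r)$, respectively. (The weights are interchanged in \cite[Definition 2.5]{AM}. We use the standard convention, for which $S_\alpha(0)=I$.) Both families are bounded, and they are norm continuous for $t>0$.

\begin{assumption}\label{lip}
The map $\kappa:[0,b]\times H\times L_2^0\times U\to H$ is measurable and uniformly Lipschitz in $(x,z)$, and $\|\kappa(s,0,0,u)\|\le C(1+\|u\|)$. Controls belong to $L^2_\F(0,b;U)$, and $\xi\in L^2(\Omega,\F_b;H)$.
\end{assumption}

\begin{definition}
A \emph{solution} of \eqref{state} is a measurable family $t\mapsto(x_t,z(t,\cdot))$, with $x_t$ being $\F_t$-measurable and $z(t,\cdot)\in L^2_\F(t,b;L_2^0)$, such that \eqref{state} holds almost surely for each $t\in[0,b]$ and
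\[
\sup_t\Big(\E\|x_t\|^2+\E\int_t^b\|z(t,s)\|^2ds\Big)<\infty .
\]
The \emph{linear equation is well posed} if there is exactly one solution whenever $\xi=0$ and $\kappa$ is replaced by a given process $f\in L^2_\F(0,b;H)$.
\end{definition}

For a terminal value $\xi$ and a drift $f$, martingale representation gives
\[
\xi=\E\xi+\int_0^b\zeta_s\,dB_s,\qquad f_r=\E f_r+\int_0^r\phi(r,s)\,dB_s,\qquad \E\int_0^r\|\phi(r,s)\|^2ds\le\E\|f_r\|^2 .
\]
The following reduction is the usual one \cite{HuPeng,Lin}.

\begin{lemma}\label{reduce}
Fix $t$, an $\F_t$-measurable $x_t$, and $f,z(t,\cdot)\in L^2_\F$. Then \eqref{state} with drift $f$ holds at $t$ if and only if
\begin{align}
x_t&=\E\Big[S_\alpha(b-t)\xi+\int_t^bK(r-t)f_r\,dr\,\Big|\,\F_t\Big],\label{xeq}\\
K(s-t)z(t,s)&=-S_\alpha(b-t)\zeta_s-\int_s^bK(r-t)\phi(r,s)\,dr\quad\text{for a.e. }(s,\omega),\ s>t.\label{zeq}
\end{align}
\end{lemma}
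\begin{proof}
Subtract from \eqref{state} its conditional expectation given $\F_{t'}$, where $t'>t$. The stochastic Fubini theorem and the It\^o isometry give \eqref{zeq} on $(t',b)$, and hence on $(t,b)$. Its right side is square integrable because $\|K\|\in L^2(0,b)$. Conditioning on $\F_t$ therefore gives \eqref{xeq}. The converse follows from the stochastic Fubini theorem.
\end{proof}

\section{The critical orders}

To solve \eqref{zeq} we must divide by $\ML$, so we first study its zeros.

\begin{lemma}\label{simple}
The set $\Z$ is finite, is invariant under conjugation, and lies in $\{|\arg\lambda|<\pi\alpha\}$. Each $\mu\in\Z$ is a simple zero, and $E_\alpha(\mu)\ne0$.
\end{lemma}
\begin{proof}
Finiteness follows from \eqref{asym}, and symmetry from the real Taylor coefficients. Also $\ML(0)\ne0$. Let $\varphi=\arg\lambda$. If $\pi\alpha\le\varphi\le\pi$, then $-\cos\varphi\ge c$, and so
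\[
\Re\frac{r^{2\alpha}+2c\lambda r^\alpha+\lambda^2}{-\lambda}\ge\frac{c\,(r^\alpha-|\lambda|)^2}{|\lambda|},
\]
strictly if $\varphi>\pi\alpha$. Thus \eqref{cut} gives $\Re(-\lambda\ML(\lambda))>0$ for $\varphi>\pi\alpha$. Fatou's lemma extends this to $\varphi=\pi\alpha$, since $c>0$.

Now let $\pi/2\le\varphi<\pi\alpha$. Put $\theta=\varphi/\alpha$, $\eta=e^{-i(\pi-\theta)}$ and $Y(\rho)=\rho^{\alpha-1}\ML(e^{i\varphi}\rho^\alpha)$. Formula \eqref{cut} becomes
\[
Y(\rho)=\frac{e^{i(1-\alpha)\theta}}{\alpha}e^{\rho e^{i\theta}}+\frac{\sin\pi\alpha}\pi\int_0^\infty \frac{e^{-\rho p}m(p)}{p+e^{i\theta}}\,dp,\qquad
m(p)=\frac{p-\eta}{p^\alpha-\eta^\alpha}\cdot\frac{p^\alpha}{p^\alpha+e^{i(\varphi+\pi\alpha-\pi)}} .
\]
The quotient $(p^\alpha-\eta^\alpha)/(p-\eta)$ is the average of $\alpha s^{\alpha-1}$ over the segment $[\eta,p]$. Its argument therefore lies in $(0,(1-\alpha)(\pi-\theta))$. The last denominator has argument in $(0,\varphi+\pi\alpha-\pi)$. Adding these bounds,
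\begin{equation}\label{argm}
-\pi<\theta-2\varphi<\arg m(p)<0 .
\end{equation}
Consequently neither of the functions
\begin{equation}\label{Yprime}
\begin{aligned}
Y'(\rho)-e^{i\theta}Y(\rho)&=-\frac{\sin\pi\alpha}\pi\int_0^\infty e^{-\rho p}m(p)\,dp,\\
Y(\rho)+e^{i\theta}\int_\rho^\infty Y&=\frac{\sin\pi\alpha}\pi\int_0^\infty e^{-\rho p}m(p)\,\frac{dp}p
\end{aligned}
\end{equation}
vanishes. The first shows that the zeros are simple. The second gives the last assertion, because $\int_\rho^\infty Y=-e^{-i\varphi}E_\alpha(e^{i\varphi}\rho^\alpha)$.
\end{proof}

We now work on the imaginary axis, with $\lambda=i\rho^\alpha$, $\theta=\pi/(2\alpha)$ and $w=\rho e^{i\theta}$. Let $\langle\cdot\rangle$ denote the average against $r^\alpha e^{-r}dr/\Gamma(1+\alpha)$ on $(0,\infty)$, and set
\[
q=(r/\rho)^\alpha,\qquad h=\frac1{1-q^2-2icq},\qquad R=\langle h\rangle .
\]
Since $\Im h>0$, we have $\Im R>0$. Formula \eqref{cut} reads
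\begin{equation}\label{Phi}
\lambda^2\ML(\lambda)=\frac{\alpha R}{\Gamma(1-\alpha)}\,(1+e^{\Phi}),\qquad
\Phi=F+i\Big(\theta+\frac\pi2+\rho\sin\theta\Big)-\log R,
\end{equation}
where
\[
F(\alpha,\rho)=(1+\alpha)\log\rho+\rho\cos\theta+\log\frac{\Gamma(1-\alpha)}{\alpha^2}.
\]
Substituting $r=\rho p$ in $R$ and differentiating, we find
\[
X:=\rho\,\partial_\rho\Phi=\langle(w+r)h\rangle/R .
\]

\begin{lemma}\label{phase}
For $\rho\ge1$ we have $0<\arg R<\pi/2$ and $\Im X>0$. For each $k\ge1$ there is a unique $\rho_k(\alpha)>1$ at which $\Im\Phi=(2k+1)\pi$, and it is $C^1$ in $\alpha$. Put $d_k(\alpha)=\Re\Phi(\alpha,\rho_k(\alpha))$. Then, for $\rho>0$, $\ML(i\rho^\alpha)=0$ if and only if $\rho=\rho_k(\alpha)$ and $d_k(\alpha)=0$ for some $k\ge1$.
\end{lemma}
\begin{proof}
Substitute $r=\rho e^t$ and pair $t$ with $-t$. This gives
\[
\Re R=\frac{\rho^{1+\alpha}}{\Gamma(1+\alpha)}\int_0^\infty e^{-\rho\cosh t}\sinh(\rho\sinh t-t)\,\frac{\sinh\alpha t}{\sinh^2\alpha t+c^2}\,dt,
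\]
which is positive for $\rho\ge1$. By \eqref{argm}, $(w+r)h=-\rho p^{-\alpha}m(p)$ has argument in $(\theta,\pi)$. Hence $\Im X>0$. So $\Im\Phi$ has positive derivative on $[1,\infty)$ and increases from a value below $3\pi$ to infinity. This defines $\rho_k$.

By \eqref{argm} and \eqref{Yprime}, $\Im(e^{-w}Y)$ is strictly increasing as long as $\rho\sin\theta\le\theta$. It is $O(\rho^{2\alpha-1})$ at the origin, so it is positive in that range. A zero therefore has $\rho\sin\theta>\theta$. Then $\rho>1$ and $\Im\Phi>2\theta>\pi$, and \eqref{Phi} gives the last assertion.
\end{proof}

\begin{theorem}\label{zeros}
There are numbers $\frac12=\alpha_0<\alpha_1<\alpha_2<\dots<1$ with
\[
\frac23<\alpha_1<\frac7{10},\qquad 1-\alpha_k\sim\frac{3\log k}{\pi^2k}\quad(k\to\infty),
\]
such that $\Z$ has exactly $2k$ elements for $\alpha_k\le\alpha<\alpha_{k+1}$. The function $\ML$ has zeros on the imaginary axis if and only if $\alpha=\alpha_k$ for some $k\ge1$, and then it has exactly one conjugate pair there.
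\end{theorem}
\begin{proof}
Write $\psi=\Gamma'/\Gamma$. We use the values $\Gamma(\frac13)=2.6789\ldots$, $\Gamma(\frac3{10})=2.9915\ldots$, $\psi(\frac12)=-1.963\ldots$ and $\psi(\frac13)=-3.132\ldots$. By definition,
\begin{equation}\label{rhok}
\rho_k\sin\theta=(2k+\tfrac12)\pi-\theta+\arg R .
\end{equation}

\emph{Step 1: $d_k(\alpha)<0$ for $\alpha\le\frac23$.} Let $\rho=\rho_k$. The function $(5\pi/2-\theta)/\sin\theta$ increases on $[3\pi/4,\pi)$. So \eqref{rhok} gives $\rho>7\sqrt2\pi/4>7.77$, and also $\rho\sin\theta>3\pi/2$. We have
\[
\partial_\alpha F=\Lambda+\frac{\pi}{2\alpha^2}\rho\sin\theta,\qquad \Lambda:=\log\rho-\psi(1-\alpha)-\frac2\alpha>2.05+1.96-4>0 .
\]
Therefore $F(\alpha,\rho)\le F(\frac23,\rho)\le F(\frac23,7.77)<-0.28$.

To bound $R$ from below, put $n=q^2+4c^2-1$. Then $|h|^{-2}=(n-2c)^2+4c(1-c)n$, whence
\[
1-\Re h=q^2n|h|^2\le\frac{q^2}{4c(1-c)} .
\]
Concavity of the sine gives $c=\sin(\alpha(\pi-\theta))\ge\alpha\sin\theta$. The function $\alpha(1-c)$ decreases to $\frac13$ on $[\frac12,\frac23]$. Hence $4c(1-c)\rho\ge\frac43\rho\sin\theta>2\pi$. Put $\delta=2\alpha-1$. Jensen's inequality for the density $r^{1+\alpha}e^{-r}/\Gamma(2+\alpha)$ gives
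\[
\rho\langle q^2\rangle\le(1+\alpha)\Big(\frac{2+\alpha}\rho\Big)^{\delta}\le\frac32\Big(1+\frac\delta3\Big)e^{-\delta}\le\frac32 .
\]
Thus $|R|\ge1-\frac3{4\pi}>0.76$, and $d_k<-0.28-\log0.76<0$.

\emph{Step 2: estimates for $\alpha\ge\frac23$.} Now $\frac12\le c<1$. With $\ell=2/\sqrt3$, we claim that
\begin{equation}\label{hb}
|h|\le\ell,\qquad|\partial_ch|\le\tfrac83q,\qquad\Re h\ge1-\ell q,\qquad|q\log q\;\partial_qh|\le\ell .
\end{equation}
The first two follow from $|h|^{-2}\ge1-q^2+q^4\ge\max(\frac34,q^2,\frac34q^4)$. For the third, $\Re h=(1-q^2)|h|^2$ is monotone in $c$. At $c=\frac12$ and $c=1$, respectively, $(1-\Re h)/q$ equals
\[
\frac{q^3}{1-q^2+q^4}\le\ell,\qquad\frac q{1+q^2}+\frac{2q}{(1+q^2)^2}\le\frac12+\frac{3\sqrt3}8<\ell .
\]
For the fourth, use $\partial_qh=2(q+ic)h^2$, together with $2q|\log q|\le|1-q^2|\le|h|^{-1}$ and $3(q^2+c^2)\le4|h|^{-2}$. The last inequality is affine in $c^2$. It is clear at $c=1$, and at $c=\frac12$ it reads $4q^4-7q^2+\frac{13}4\ge0$, which is true.

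Suppose in addition that $\rho\ge4(1+\alpha)$. Since $\langle r\rangle=1+\alpha$, Jensen's inequality and \eqref{hb} give
\begin{equation}\label{Rb}
\langle q\rangle\le4^{-\alpha}<0.4,\qquad 0.538<\Re R\le|R|\le\ell .
\end{equation}
Write
\[
X=1+w+a_1,\qquad \partial_\alpha\Phi=\Lambda-\frac{i\pi}{2\alpha^2}(1+w+a_2),
\]
where $a_1=\langle(r-1)h\rangle/R$ and $a_2=2\alpha^2\partial_\alpha R/(i\pi R)$. As $\langle(r-1)^2\rangle=1+\alpha+\alpha^2<3$, we have $|a_1R|\le2$. Moreover,
\[
\partial_\alpha R=\big\langle(\log r-\psi(1+\alpha))h\big\rangle+\alpha^{-1}\langle q\log q\;\partial_qh\rangle+\pi\sin\pi\alpha\,\langle\partial_ch\rangle .
\]
Here $\log r$ has mean $\psi(1+\alpha)$ and variance $\psi'(1+\alpha)<\psi'(\frac32)<1$. Also $\alpha^2\sin\pi\alpha\le\pi\alpha^2(1-\alpha)\le4\pi/27$. Hence $|a_2R|\le\frac{4\ell}\pi+\frac{32}{15}\cdot\frac{4\pi}{27}<2.5$. It follows that
\begin{equation}\label{ab}
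|a_1|<3.72,\qquad|a_2|<4.65,\qquad|a_1|^2+|a_2|^2<36<\rho^2-\sqrt2\rho+1\le|1+w|^2 .
\end{equation}
The angle between $1+w+a_j$ and $1+w$ is at most $\arcsin(|a_j|/|1+w|)$. By \eqref{ab}, these two angles have sum less than $\pi/2$. Since $\Lambda>0$ and $\Im X>0$, we obtain
\begin{equation}\label{trans}
\Im\big(\partial_\alpha\Phi\,\overline X\big)=-\Lambda\Im X-\frac\pi{2\alpha^2}\Re\big((1+w+a_2)\overline{(1+w+a_1)}\big)<0 .
\end{equation}

\emph{Step 3: the zeros of $d_k$.} Suppose $d_k(\alpha)=0$. Then $\alpha>\frac23$ and $F(\alpha,\rho_k)\le\log\ell<0.15$. Both $\log(\Gamma(1-\alpha)/\alpha^2)$ and $(1+\alpha)\cos\theta$ increase on $[\frac23,1)$, and the first exceeds $1.79$. Thus
\[
F(\alpha,1)>1,\qquad F(\alpha,4+4\alpha)\ge F(\tfrac23,\tfrac{20}3)>0.24 .
\]
As $F$ is concave in $\rho$, this forces $\rho_k>4(1+\alpha)$, so Step 2 applies. Implicit differentiation and \eqref{trans} give
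\[
d_k'(\alpha)=-\Im(\partial_\alpha\Phi\,\overline X)/\Im X>0 .
\]
As $\alpha\to1$, $\rho_k$ stays bounded and $\Gamma(1-\alpha)\to\infty$, so $d_k\to+\infty$. Hence $d_k$ has exactly one zero $\alpha_k$, where it changes sign from negative to positive. At $\alpha=\alpha_k$,
\[
-\rho_k\cos\theta\ge\tfrac53\log\tfrac{20}3+1.79-0.15>4.8 .
\]
By \eqref{ab}, $\Re X<0$ for all $\rho\ge\rho_k$. Therefore $d_{k+1}(\alpha_k)<0$, which means $\alpha_{k+1}>\alpha_k$.

At $\alpha=0.7$, \eqref{rhok} gives $\rho_1>7$, so \eqref{Rb} applies. Since $c<0.6$, we have $\Im R=\langle2cq|h|^2\rangle<0.64$, and so $\arg R<1$. Then \eqref{rhok} gives $\rho_1<8.46$. Hence $d_1(0.7)\ge F(0.7,8.46)-\log\ell>0.16-0.15>0$, and $\alpha_1<0.7$.

\emph{Step 4: counting.} At $\alpha=\frac12$ there are no zeros in $\C_-$. Indeed, the first part of the proof of Lemma \ref{simple} covers the open half-plane, and $\Im\ML(iy)=ye^{-y^2}$. By \eqref{asym}, $\Z$ is uniformly bounded for $\alpha$ in compact subsets of $[\frac12,1)$. Hence $\alpha_k\to1$, and by the argument principle the number of zeros can change only at the orders $\alpha_k$.

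At $\alpha_k$ there is exactly one zero on the positive imaginary axis. It continues as $i\rho(\alpha)^\alpha$, where the complex number $\rho(\alpha)$ solves $\Phi=(2k+1)\pi i$. Its argument has derivative $-\alpha\Im(\partial_\alpha\Phi/X)$ at $\alpha_k$, which is positive by \eqref{trans}. So this zero and its conjugate cross from right to left, which proves the count.

Finally, put $\delta_k=1-\alpha_k$. At $\alpha_k$ we have $\rho_k\sim2\pi k$, $-\cos\theta\sim\pi\delta_k/2$, and $F=O(1)$ by \eqref{Rb}. Thus $\pi^2k\delta_k\sim2\log k+\log(1/\delta_k)$. This gives first $k\delta_k\to\infty$ and then $k\delta_k=O(\log k)$. So $\log(1/\delta_k)\sim\log k$, and the asymptotic formula follows.
\end{proof}

\section{Solvability of the state equation}

We first construct a substitute for the semigroup law. For $\mu\in\Z$ and $\sigma,p\ge1$, put
\[
\Delta_{\mu,\sigma}(\lambda)=\frac{\ML(\sigma\lambda)-\ML(\sigma\mu)}{\lambda-\mu},\qquad e_\mu(p)=p^{\alpha-1}\ML(p^\alpha\mu),\qquad \nu_\mu(s)=\|(\mu-s^\alpha A)^{-1}\| ,
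\]
with $\nu_\mu(s)=\infty$ if $\mu$ is in the spectrum of $s^\alpha A$. The function $e_\mu$ lies in $L^2(1,\infty)$ by \eqref{asym}, and it has a simple zero at $p=1$. Therefore
\begin{equation}\label{weight}
\int_s^b|e_\mu(r/s)|^2dr\asymp s(b-s)^3,\qquad0<s<b .
\end{equation}

\begin{lemma}\label{factor}
The functions $\Delta_{\mu,\sigma}$ are bounded in $\W$ uniformly in $\sigma\ge1$. Let $s>0$, and suppose that $\nu_\mu(s)<\infty$ for all $\mu\in\Z$. Then there are operators $J_s$ and $\mathcal U(s,r)$, $r\ge s$, such that
\begin{align}
J_sP_\alpha(s)=P_\alpha(s)J_s&=(1-s^\alpha A)^{-2},&\|J_s\|&\le C\Big(1+\sum_\mu\nu_\mu(s)\Big),\label{J}\\
K(s)\,\mathcal U(s,r)&=K(r),&\|\mathcal U(s,r)\|&\le C\Big(1+\sum_\mu|e_\mu(r/s)|\,\nu_\mu(s)\Big),\label{U}
\end{align}
where $C$ depends only on $\alpha$ and $M$. In particular, $K(s)$ is injective.
\end{lemma}
\begin{proof}
The function $n(\lambda)=(\lambda\ML(\lambda))'$ belongs to $\W$ by Lemma \ref{member}, and
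\[
\mu\Delta_{\mu,\sigma}(\lambda)=\int_0^1n\big(t\sigma\lambda+(1-t)\sigma\mu\big)\,dt-\ML(\sigma\lambda).
\]
This proves the first assertion. Put $c_\mu=1/\ML'(\mu)$, and define $g$ and $g_*$ by
\begin{equation}\label{pf}
g(\lambda)=(1-\lambda)^2\ML(\lambda),\qquad\frac1{\ML(\lambda)}=(1-\lambda)^2g_*(\lambda)+\sum_\mu\frac{c_\mu}{\lambda-\mu}.
\end{equation}
Both belong to $\W$, by \eqref{asym} and Lemmas \ref{member} and \ref{simple}. Let $T=s^\alpha A$. Since $\Delta_{\mu,1}(T)=\ML(T)(T-\mu)^{-1}$, the operator
\[
J_s=g_*(T)+\sum_\mu c_\mu(1-T)^{-2}(T-\mu)^{-1}
\]
satisfies \eqref{J}. Next,
\[
j_\sigma(\lambda):=\frac{1-\lambda}{1-\sigma\lambda}=\frac1\sigma+\frac{1-1/\sigma}{1-\sigma\lambda}
\]
has norm $1$ in $\W$. So $V_\sigma=g_*\,j_\sigma^2\,g(\sigma\,\cdot)+\sum_\mu c_\mu\Delta_{\mu,\sigma}$ is uniformly bounded in $\W$. By \eqref{pf},
\[
\ML(\sigma\lambda)=\ML(\lambda)V_\sigma(\lambda)+\sum_\mu c_\mu\ML(\sigma\mu)\Delta_{\mu,1}(\lambda).
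\]
Taking $\sigma=(r/s)^\alpha$, we obtain \eqref{U} with
\[
\mathcal U(s,r)=(r/s)^{\alpha-1}V_\sigma(T)+\sum_\mu c_\mu e_\mu(r/s)(T-\mu)^{-1}.\qedhere
\]
\end{proof}

This settles the range of the lower bound in \cite[Lemma 2.6]{AM}. For $\alpha<\alpha_1$, \eqref{J} and \eqref{pf} give
\[
\|P_\alpha(t)y\|\asymp\|(1-t^\alpha A)^{-2}y\|\qquad\text{uniformly in }t>0,\ y\in H,
\]
and so $\inf_{t\le b}\|P_\alpha(t)\|>0$. For $\alpha\ge\alpha_1$, take $\mu\in\Z$ and $0<\tau<b$. Then $A=\mu\tau^{-\alpha}$ generates a contraction semigroup on $\C$, and $P_\alpha(\tau)=0$.

\begin{theorem}\label{criterion}
Let $A$ generate a bounded $C_0$-semigroup. The linear equation is well posed on $[0,b]$ if and only if
\begin{equation}\label{R}
\sup_{0<s<b}\;s^{1/2}(b-s)^{3/2}\,\big\|(\mu-s^\alpha A)^{-1}\big\|<\infty\qquad\text{for every }\mu\in\Z .
\end{equation}
\end{theorem}
\begin{proof}
Assume \eqref{R}. By \eqref{weight} and \eqref{U}, $\sup_s\int_s^b\|\mathcal U(s,r)\|^2dr<\infty$. Define $x$ by \eqref{xeq}, and set
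\begin{equation}\label{zsol}
z(t,s)=-\int_s^b\mathcal U(s-t,r-t)\,\phi(r,s)\,dr .
\end{equation}
Then \eqref{zeq} holds, and $\|z(t,s)\|^2\le C\int_s^b\|\phi(r,s)\|^2dr$ uniformly in $t$. So $(x,z)$ is a solution. It is unique by Lemma \ref{reduce} and the injectivity of $K$.

Conversely, assume well-posedness. Take $f_r=\int_0^r\phi(r,s)\,d\beta^1_s$, where $\phi$ is any deterministic square-integrable $H$-valued kernel. The expectation of \eqref{zeq} at $t=0$ shows that the range of
\[
(\mathcal N\phi)(s)=s^{1-\alpha}\int_s^bK(r)\phi(r,s)\,dr
\]
lies in the range of the operator $(\mathcal Pv)(s)=P_\alpha(s)v(s)$ on $L^2(0,b;H)$. For bounded Hilbert space operators, such a range inclusion implies $\|\mathcal N^*v\|\le C\|\mathcal P^*v\|$ \cite{Douglas}. Apply this to $v=\mathbf 1_Iy$ and shrink the interval $I$ to a point. By continuity,
\begin{equation}\label{obs}
\int_s^b(r/s)^{2\alpha-2}\|P_\alpha(r)^*y\|^2dr\le C\|P_\alpha(s)^*y\|^2\qquad(0<s<b,\ y\in H).
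\end{equation}
Let $T=s^\alpha A^*$, $\mu\in\Z$, $y\in D(A^*)$ and $\sigma=(r/s)^\alpha$. The calculus for the adjoint semigroup gives
\[
P_\alpha(r)^*y=\ML(\sigma\mu)y+\Delta_{\mu,\sigma}(T)(T-\mu)y .
\]
The first term vanishes at $r=s$, and the second has norm at most $C\|(T-\mu)y\|$. From \eqref{obs} and \eqref{weight} we conclude that
\begin{equation}\label{below}
s^{1/2}(b-s)^{3/2}\|y\|\le C\|(s^\alpha A^*-\mu)y\| .
\end{equation}
By the closed range theorem and the symmetry of $\Z$, each operator $s^\alpha A-\mu$ is onto.

It remains to prove injectivity, after which \eqref{below} gives \eqref{R}. Suppose that $Ay_0=\lambda_0y_0$, with $y_0\ne0$, $\lambda_0=\mu s_0^{-\alpha}$ and $0<s_0<b$. Let $L$ be a bounded right inverse of $A-\lambda_0$. For $\lambda$ near $\lambda_0$, the vector $y(\lambda)=(1-(\lambda-\lambda_0)L)^{-1}y_0$ is an eigenvector with eigenvalue $\lambda$. Hence $P_\alpha(s)y(\mu s^{-\alpha})=0$ for $s$ in a small interval $I$ around $s_0$. Then $x=0$ and $z^1(t,s)=\mathbf 1_I(s-t)\,y(\mu(s-t)^{-\alpha})$, with the other coordinates zero, form a nonzero solution for $f=0$. This contradicts uniqueness.
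\end{proof}

\begin{corollary}\label{cases}
For every horizon $b$, the following hold for the linear equation.
\begin{enumerate}
\item[(i)] It is well posed for all bounded semigroups if and only if $\alpha<\alpha_1$.
\item[(ii)] For $Ay=-y'$ on $L^2(0,1)$ with $y(0)=0$, it is well posed if and only if $\alpha<\alpha_1$.
\item[(iii)] For skew-adjoint $A$ it is well posed if $\alpha\notin\{\alpha_k\}$. At each $\alpha_k$, $k\ge1$, it fails to be well posed for every unbounded skew-adjoint $A$.
\item[(iv)] For self-adjoint $A\le0$ it is well posed for all $\alpha\in(\frac12,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\alpha<\alpha_1$ the set $\Z$ is empty. In (ii), $(\lambda-A)^{-1}v(p)=\int_0^pe^{-\lambda(p-p')}v(p')\,dp'$. Testing with $v(p)=e^{-ip\Im\lambda}$ gives $\|(\lambda-A)^{-1}\|\ge1/\sqrt3$ on $\C_-$. So $\nu_\mu(s)\ge s^{-\alpha}/\sqrt3$ for every $\mu\in\Z$. This violates \eqref{R} because $\alpha>\frac12$, and proves (i) and (ii).

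In (iii), $\nu_\mu\le1/|\Re\mu|$ if $\Re\mu\ne0$. If $\mu$ is imaginary and $A$ is unbounded, then $\mu$ or $\bar\mu$ lies in the spectrum of $s^\alpha A$ for some $s\in(0,b)$. In (iv), $\nu_\mu\le1/|\Im\mu|$, and $\Im\mu\ne0$ by Lemma \ref{simple}.
\end{proof}

Every positive case of the corollary satisfies the stronger condition
\begin{equation}\label{Rinf}
\sup_{0<s<b}\nu_\mu(s)<\infty\qquad\text{for every }\mu\in\Z .
\end{equation}
Under this condition we can treat the controlled equation and identify its terminal values.

\begin{theorem}\label{nonlinear}
Let Assumption \ref{lip} hold. If \eqref{state} has a solution for some control, then $\zeta_s\in D(A)$ almost everywhere and
\begin{equation}\label{T}
\E\int_0^bs^{2+2\alpha}\|A\zeta_s\|^2ds<\infty .
\end{equation}
Conversely, if \eqref{Rinf} and \eqref{T} hold, then \eqref{state} has a unique solution for every control.
\end{theorem}
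\begin{proof}
By \eqref{asym} and Lemma \ref{member},
\begin{equation}\label{g0}
g_0(\lambda):=(1-\lambda)E_\alpha(\lambda)=\frac1{\Gamma(1-\alpha)}+\frac{g_1(\lambda)}{1-\lambda},\qquad g_0,g_1\in\W .
\end{equation}
Let $T=b^\alpha A$. Since $P_\alpha(r)=(1-r^\alpha A)^{-2}g(r^\alpha A)$, we have $\|(1-T)^2K(r)\|\le Cr^{-1-\alpha}$ for $r\le b$. Given a solution, apply \eqref{zeq} at $t=0$ with $f_r=\kappa(r,x_r,z(0,r),u_r)$. It shows that $S_\alpha(b)\zeta_s\in D(A^2)$ and
\[
s^{1+\alpha}\|(1-T)^2S_\alpha(b)\zeta_s\|\le C\Big(\|z(0,s)\|+\int_s^b\|\phi(r,s)\|\,dr\Big).
\]
The right side is square integrable. By \eqref{g0},
\[
\zeta_s/\Gamma(1-\alpha)=(1-T)S_\alpha(b)\zeta_s-(1-T)^{-1}g_1(T)\zeta_s .
\]
Applying $1-T$ gives \eqref{T}.

For the converse, note that $(1-\lambda)^2/(1-\sigma\lambda)=(1-\lambda)/\sigma+(1-1/\sigma)j_\sigma(\lambda)$. Together with \eqref{g0}, this gives
\[
\|(1-s^\alpha A)^2S_\alpha(r)y\|\le C\big(\|y\|+s^{2\alpha}r^{-\alpha}\|Ay\|\big),\qquad 0<s\le r,\ y\in D(A).
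\]
Put
\[
z^\xi(t,s)=-(s-t)^{1-\alpha}J_{s-t}\,(1-(s-t)^\alpha A)^2S_\alpha(b-t)\zeta_s .
\]
Then $K(s-t)z^\xi(t,s)=-S_\alpha(b-t)\zeta_s$. Since $(s-t)/(b-t)\le s/b$, we also have $\|z^\xi(t,s)\|\le C(\|\zeta_s\|+s^{1+\alpha}\|A\zeta_s\|)$.

Given a pair $(x,z)$, use at each $t$ the drift $f_r=\kappa(r,x_r,z(t,r),u_r)$. Define $\mathcal T(x,z)$ by \eqref{xeq} and by the sum of $z^\xi$ and \eqref{zsol}. By Lemmas \ref{reduce} and \ref{factor}, the fixed points of $\mathcal T$ are exactly the solutions. Use the complete norm
\[
\|(x,z)\|_\gamma^2=\sup_t\Big(e^{\gamma t}\E\|x_t\|^2+\E\int_t^be^{\gamma s}\|z(t,s)\|^2ds\Big).
\]
Under \eqref{Rinf} the operators $\mathcal U(s,r)$ are uniformly bounded, so $\mathcal T$ maps the space to itself. For two pairs with difference $(\delta x,\delta z)$, the Cauchy--Schwarz inequality with weight $e^{\gamma r}$ gives
\begin{equation}\label{contr}
\|\delta\mathcal T\|_\gamma^2\le C(\gamma^{1-2\alpha}+\gamma^{-1})\sup_t\E\int_t^be^{\gamma r}\big(\|\delta x_r\|^2+\|\delta z(t,r)\|^2\big)dr .
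\end{equation}
Thus $\mathcal T$ is a contraction for large $\gamma$.
\end{proof}

In particular, if $y\notin D(A)$, no control admits the terminal value $\beta^1_by$, whatever the order $\alpha\in(\frac12,1)$. Under \eqref{Rinf} and \eqref{T}, the spike rate $\varepsilon^{2\alpha}$ of \cite[Theorem 3.2]{AM} holds for the state and improves for the integrand.

\begin{corollary}
Let Assumption \ref{lip}, \eqref{Rinf} and \eqref{T} hold, and put $I=[t_0,t_0+\varepsilon]$. If $\|\kappa(s,x,z,u_s^\varepsilon)-\kappa(s,x,z,u^0_s)\|\le C\mathbf 1_I(s)$, then
\[
\sup_t\E\|x^\varepsilon_t-x_t^0\|^2=O(\varepsilon^{2\alpha}),\qquad\sup_t\E\int_t^b\|z^\varepsilon(t,s)-z^0(t,s)\|^2ds=O(\varepsilon^2).
\]
Neither exponent can be increased.
\end{corollary}
\begin{proof}
Iterate the contraction for $u^\varepsilon$, starting at $(x^0,z^0)$, and let $(x',z')$ be the first increment. Then $\|x'_t\|\le C\int_{I\cap(t,b)}(r-t)^{\alpha-1}dr$. This is $O(\varepsilon^\alpha)$ uniformly, and $O(\varepsilon)$ in $L^2(0,b)$ by Young's inequality. By \eqref{zsol}, $\E\int_t^b\|z'(t,s)\|^2ds\le C\varepsilon^2$. By \eqref{contr}, the later increments have total norm $O(\varepsilon)$.

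For sharpness, take $H=U=\C$, $A=0$, $\xi=0$, $\kappa=u$, $u^0=0$ and $u^\varepsilon=\mathbf 1_I\operatorname{sign}\beta^1_{t_0}$ with $0<t_0<b$. Then $|x^\varepsilon_{t_0}|=\varepsilon^\alpha/\Gamma(1+\alpha)$, and $z^\varepsilon(0,\cdot)$ is a fixed nonzero process multiplied by $\int_Ir^{\alpha-1}dr$.
\end{proof}

\section{Backward linear quadratic problem}

Let $H=U=\C$, let $B$ be a real Brownian motion, and take $\kappa=u$. For $G\ge0$, consider
\[
J(u)=G|x_0|^2+\frac1{\Gamma(\alpha)}\E\int_0^b(b-t)^{\alpha-1}|u_t|^2dt\to\min .
\]
This is the problem of \cite[Section 4]{AM} with no $z$-term in the drift. We call $u\in L^2_\F$ \emph{admissible} if \eqref{state} has a solution.

Let $\alpha\ge\alpha_1$. Choose $\mu\in\Z$ of least modulus and put $A=\mu\tau^{-\alpha}$, where $\tau<b$ is so close to $b$ that $\tau$ is the only zero of $K$ in $(0,b]$. In real terms, $A$ generates a possibly damped rotation of the plane. By Lemma \ref{simple}, $K'(\tau)\ne0$ and $S_\alpha(\tau)\ne0$.

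\subsection{Admissible controls}

Let $\phi$ be the martingale density of $u$.

\begin{lemma}\label{adm}
Every admissible control satisfies
\begin{equation}\label{constraint}
S_\alpha(b-s+\tau)\zeta_s+\int_s^bK(r-s+\tau)\phi(r,s)\,dr=0\qquad\text{for a.e. }(s,\omega),\ s>\tau .
\end{equation}
This remains true if \eqref{state} is required only for almost every $t$, with $z$ square integrable in $(t,s,\omega)$. Conversely, \eqref{constraint} implies admissibility if $\zeta_s$ and $\phi(\cdot,s)$ vanish for $s<\tau$.
\end{lemma}
\begin{proof}
Let $N(t,s)$ be the right side of \eqref{zeq}, and put $n_s=|\zeta_s|+\|\phi(\cdot,s)\|_{L^2(s,b)}$. Then $|N|\le Cn_s$, and $|\partial_tN|\le Cn_s$ where $s-t\ge\tau/2$. If a solution exists in either sense, Fubini's theorem shows that $N(\cdot,s)/K(s-\cdot)\in L^2(0,s)$ for almost every $(s,\omega)$. For $s>\tau$ this forces $N(s-\tau,s)=0$, which is \eqref{constraint}.

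Under the hypotheses of the converse, $|N(t,s)|\le Cn_s|s-t-\tau|\le C'n_s|K(s-t)|$. So $z=N/K$ gives a solution.
\end{proof}

\subsection{The optimal control}

By \eqref{xeq}, $x_0=S_\alpha(b)\E\xi+\int_0^bK(t)\E u_t\,dt$. The It\^o isometry splits the cost:
\begin{equation}\label{split}
J(u)=J_0(\E u)+\frac1{\Gamma(\alpha)}\E\int_0^b\!\!\int_s^b(b-r)^{\alpha-1}|\phi(r,s)|^2dr\,ds ,
\end{equation}
where
\[
J_0(v)=G\Big|S_\alpha(b)\E\xi+\int_0^bK(t)v_t\,dt\Big|^2+\frac1{\Gamma(\alpha)}\int_0^b(b-t)^{\alpha-1}|v_t|^2dt .
\]
The functional $J_0$ is strictly convex and coercive on the weighted $L^2$ space. Its minimizer is characterized by
\[
\bar u_t=-\Gamma(\alpha)(b-t)^{1-\alpha}\,\overline{K(t)}\,Gx_0 .
\]
This is the control of \cite[Theorem 4.1]{AM}, whose adjoint process here equals $2\overline{K(t)}Gx_0$. For $\tau<s<b$, set
\[
m_s=\int_s^b(b-r)^{1-\alpha}|K(r-s+\tau)|^2dr\asymp(b-s)^{4-\alpha}.
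\]

\begin{theorem}
Let $\alpha\in[\alpha_1,1)$, and let $A$ and $\tau$ be as above.
\begin{enumerate}
\item[(i)] For $\xi=B_b$ there is no admissible control, even in the weaker sense of Lemma \ref{adm}.
\item[(ii)] Suppose that $\zeta_s=0$ for $s<\tau$. An admissible control of finite cost exists if and only if $\E\int_\tau^b(b-s)^{\alpha-4}|\zeta_s|^2ds<\infty$. In that case the unique optimal control is
\[
u^*_r=\bar u_r-(b-r)^{1-\alpha}\int_\tau^{r\vee\tau}\frac{\overline{K(r-s+\tau)}\,S_\alpha(b-s+\tau)}{m_s}\,\zeta_s\,dB_s ,
\]
and
\[
J(u^*)=J_0(\bar u)+\frac1{\Gamma(\alpha)}\int_\tau^b\frac{|S_\alpha(b-s+\tau)|^2}{m_s}\,\E|\zeta_s|^2ds .
\]
The control $\bar u$ is not admissible unless $\xi$ is deterministic.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $\zeta=1$. Since $S_\alpha(\tau)\ne0$ and $|K(r-s+\tau)|\le C(r-s)$, \eqref{constraint} gives $\int_s^b|\phi(r,s)|^2dr\ge C^{-1}(b-s)^{-3}$ for almost all $s$ near $b$. This is not integrable, so $u\notin L^2_\F$.

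(ii) By \eqref{constraint} and the Cauchy--Schwarz inequality, the inner integral in \eqref{split} is at least $|S_\alpha(b-s+\tau)\zeta_s|^2/m_s$ for $s>\tau$. Equality holds only for the density of $u^*$. As $S_\alpha$ is bounded and $S_\alpha(\tau)\neq0$, this lower bound is integrable exactly under the stated condition. In that case $u^*\in L^2_\F$, and $u^*$ is admissible by Lemma \ref{adm}. It minimizes both terms of \eqref{split} and is the only control that does so. Finally, $\bar u$ has $\phi=0$, and $S_\alpha$ has only isolated zeros. So \eqref{constraint} holds for $\bar u$ only if $\zeta=0$.
\end{proof}

For example, (ii) applies to $\xi=B_a-B_\tau$ with $\tau<a<b$. Then $\bar u=0$ and $J_0(\bar u)=0$, whereas the true minimum is positive.

\section*{Conclusion}

For generators of bounded semigroups and two-parameter integrands, we have found the following limits of the mild fractional backward control framework.

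$\bullet$ Well-posedness of the linear equation is equivalent to the resolvent condition \eqref{R}. It holds for all such generators exactly when $\alpha<\alpha_1$, where $\frac23<\alpha_1<\frac7{10}$.

$\bullet$ Below $\alpha_1$, and more generally under \eqref{Rinf}, Lipschitz equations are solvable exactly for the terminal values satisfying \eqref{T}.

$\bullet$ From $\alpha_1$ onwards, the state equation can constrain the control, and this changes the solution of planar LQ problems.

We have not proved a maximum principle for \eqref{state}, nor treated nonlinear equations whose generator satisfies \eqref{R} but not \eqref{Rinf}.

\end{document}
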